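\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Om}{\Omega}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\ou}{\overline u}
\newcommand{\ov}{\overline v}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title[A Lyapunov proof of Gray-Scott stabilization]
{A Direct Lyapunov Proof of the Finite-Dimensional Stabilization of Gray-Scott Steady States}
\author{Claude}
\date{Autonomous unpublished manuscript}
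\subjclass[2020]{93D15, 93D30, 35K57}
\keywords{Gray-Scott system, finite-dimensional feedback, Lyapunov function, Runge approximation, unique continuation}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Patel and Biswas on the Gray-Scott system with unit diffusion coefficients and Neumann boundary conditions in dimension at most three. The theorem says that every steady state other than $(0,1)^\top$ is locally exponentially stabilizable in $H^1$, at any rate, by a finite-dimensional feedback acting on the first equation in any nonempty open set. Our feedback fits the state, by regularized least squares, with finitely many exponentially decaying trajectories of the linearized control system. The value of the fitting problem is a Lyapunov function for the nonlinear closed loop. No spectral projection, controllability test or Riccati equation is used, and the required unique continuation property is proved directly.
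\end{abstract}

\maketitle

\section{Introduction}
Reaction-diffusion systems describe substances that react with one another while spreading through a medium. Their steady states may be spatially patterned, and they may be unstable. A basic control problem is to stabilize such a state with finitely many localized actuators that act on only one of the substances.

\subsection{The Gray-Scott system and its steady states}
The Gray-Scott system \cite{GS84,Pea93} models the autocatalytic reaction $2U+V\to3U$. Let $\Om\subset\R^d$, $d\in\{1,2,3\}$, be a bounded connected domain with smooth boundary, and let $A,B>0$. As in \cite{PB26}, both diffusion coefficients are equal to one. We write $\Delta_N$ for the Neumann Laplacian, acting componentwise on
\[
\cD:=\{W\in H^2(\Om)^2:\partial_\nu W=0\text{ on }\partial\Om\}.
\]
A \emph{steady state} is a pair $(\ou,\ov)^\top\in\cD$ such that
\begin{equation}\label{eq:stationary}
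\Delta\ou+\ou^2\ov-A\ou=0,\qquad
\Delta\ov-\ou^2\ov+B(1-\ov)=0\qquad\text{in }\Om.
\end{equation}
Both components belong to $C(\overline\Om)$, because $d\le3$. They need not be constant.

\subsection{The control problem}
Given a nonempty open set $\omega\subset\Om$, we consider
\begin{equation}\label{eq:GS}
\begin{cases}
\partial_tu=\Delta u+u^2v-Au+\mathbf 1_\omega h&\text{in }(0,\infty)\times\Om,\\
\partial_tv=\Delta v-u^2v+B(1-v)&\text{in }(0,\infty)\times\Om,\\
\partial_\nu u=\partial_\nu v=0&\text{on }(0,\infty)\times\partial\Om,\\
u(0)=u_0,\quad v(0)=v_0&\text{in }\Om.
\end{cases}
\end{equation}
Put $Y=(u-\ou,v-\ov)^\top$ and $Y_0=(u_0-\ou,v_0-\ov)^\top$. We give a new proof of the following statement, which is the main theorem of Patel and Biswas \cite{PB26}.

\begin{theorem}[Local exponential stabilization]\label{thm:main}
Let $(\ou,\ov)^\top\ne(0,1)^\top$ be a steady state, let $\omega\subset\Om$ be nonempty and open, and let $\gamma>0$. There exist $\psi_1,\dots,\psi_m\in L^2(\omega)$, a bounded linear operator $K_\gamma:L^2(\Om)^2\to\R^m$ and constants $\rho,C>0$ with the following property. If $Y_0\in H^1(\Om)^2$ and $\norm{Y_0}_{H^1(\Om)^2}<\rho$, then \eqref{eq:GS} with the feedback
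\begin{equation}\label{eq:feedback}
h(t,x)=\sum_{j=1}^m[K_\gamma Y(t)]_j\,\psi_j(x)
\end{equation}
has a unique global mild solution with $Y\in C([0,\infty);H^1(\Om)^2)$, and
\[
\norm{Y(t)}_{H^1(\Om)^2}\le Ce^{-\gamma t}\norm{Y_0}_{H^1(\Om)^2},\qquad t\ge0.
\]
\end{theorem}

The usual way to prove such results, going back to Triggiani \cite{Tri75}, is to split off the slowly decaying modes and to stabilize them as a finite-dimensional system. Barbu and Wang \cite{BW03} treated coupled parabolic systems under a structural condition on the linearization. Badra and Takahashi \cite{BT14} developed a general theory based on the criterion of Fattorini \cite{Fat66}. The proof in \cite{PB26} is of this type. It derives the Fattorini-Hautus condition from Aronszajn's theorem, transfers it through a Riesz projection to a pair of real matrices, and solves a Riccati equation. It then converts spectral information into decay and smoothing estimates for the closed-loop semigroup, and ends with a fixed-point argument in a weighted space.

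Our proof does not split the spectrum. We start from the solutions of the linearized control system that have the form $Y=e^{-\mu t}F$, $h=e^{-\mu t}\psi$, with $\mu$ large. By unique continuation, the profiles $F$ span a dense subspace. Compactness then selects finitely many of them, $F_1,\dots,F_m$, and $K_\gamma Y$ is the minimizer in
\begin{equation}\label{eq:ridge}
E(Y)=\min_{a\in\R^m}\Big\{\Big\|Y-\sum_{j=1}^ma_jF_j\Big\|_{H^1(\Om)^2}^2+|a|^2\Big\}.
\end{equation}
One energy identity shows that $E$ decays along the closed loop. Since $E$ is equivalent to the square of the $H^1$ norm, the same identity handles the nonlinearity. Besides Sobolev embeddings and elliptic regularity, we quote only two textbook facts, stated in Section~\ref{sec:functional}. Neither concerns control or stability.

Several ingredients come from earlier work. The nonvanishing of $\ou\,\ov$, and its use to recover one adjoint component from the other, are taken from \cite{PB26}; we include the short argument. For matrices, the profiles $F$ are the assignable eigenvectors of Moore \cite{Moo76}. The closest feedback design known to us is that of Munteanu \cite{Mun17}, which extends \cite{Bar13}. It also subtracts solutions of several shifted elliptic problems from the state and inverts a matrix of Gram type, but it concerns a scalar self-adjoint equation and is built on the unstable eigenfunctions. The use of an inverse Gramian as a Lyapunov operator is classical; see \cite{Kom97}. Our density argument uses the duality of Lax and Malgrange \cite{Lax56,Mal56} and the analytic continuation of the resolvent, as in \cite[\S2.1]{BT14}. In place of the completeness of root vectors assumed there, we add an elliptic variable, a device familiar from \cite{Lin90}. The contribution of this paper is to show that density and compactness alone make \eqref{eq:ridge} a Lyapunov function on the whole state space.

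\subsection{Perturbation system and abstract formulation}
Subtracting \eqref{eq:stationary} from \eqref{eq:GS} gives, for $Y=(y,z)^\top$,
\begin{equation}\label{eq:evolution}
Y'=\cG Y+\cB h+\cN(Y),\qquad Y(0)=Y_0.
\end{equation}
Here $\cG=\Delta_N+\cM$ has domain $\cD$, and
\begin{gather*}
\cM=\begin{pmatrix}2\ou\,\ov-A&\ou^2\\-2\ou\,\ov&-\ou^2-B\end{pmatrix},
\qquad \cB h=\binom{\mathbf 1_\omega h}{0},\\
\cN(Y)=(\ov y^2+2\ou yz+y^2z)\binom{1}{-1}.
\end{gather*}

\subsection{Organization of the paper}
Section~\ref{sec:functional} fixes notation and lists the quoted facts. Section~\ref{sec:linear} constructs the feedback and proves the energy inequality, from which Theorem~\ref{thm:main} is deduced in Section~\ref{sec:nonlinear}. Sections~\ref{sec:remarks} and~\ref{sec:conclusion} contain remarks.

\section{Functional setting and notation}\label{sec:functional}
We work in the real Hilbert spaces $Z=L^2(\Om)^2$ and $X=H^1(\Om)^2$. For functions, norms and inner products without a subscript are those of $L^2$. The space $\cD$ carries the $H^2$ norm and embeds compactly in $X$. The operator $J:=I-\Delta_N$ is an isomorphism of $\cD$ onto $Z$, and
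\begin{equation}\label{eq:green}
\ip{V}{W}_X=\ip{V}{JW},\qquad V\in X,\ W\in\cD.
\end{equation}
Set $b:=1+\norm{\cM}_{\mathcal L(Z)}$. By a Neumann series, $\lambda-\cG$ and its adjoint $\lambda-\cG^*=\lambda-\Delta_N-\cM^\top$ are isomorphisms of $\cD$ onto $Z$ for $\lambda\ge b$, and
\begin{equation}\label{eq:resolvent}
\norm{(\lambda-\cG^*)^{-1}}_{\mathcal L(Z)}\le\frac1{1+\lambda-b}.
\end{equation}
In particular, $\cG$ has compact resolvent. We use the following two facts.

\medskip
\noindent\textbf{(F1)} The spectrum of a closed operator with compact resolvent on a complex Banach space is discrete \cite[Chap.~III, Theorem~6.29]{Kat95}. Thus the resolvent set, on which the resolvent is holomorphic, is connected.

\medskip
\noindent\textbf{(F2)} Let $\cR:X\to Z$ be Lipschitz on bounded sets, and let $Y_0\in X$. Then the problem $Y'=\Delta_NY+\cR(Y)$, $Y(0)=Y_0$, has a unique maximal mild solution $Y\in C([0,T_*);X)$. It belongs to $C^1((0,T_*);Z)\cap C((0,T_*);\cD)$, and $T_*=\infty$ if it is bounded in $X$. See \cite[\S3.3]{Hen81} or \cite[\S6.3]{Paz83}, with $X$ as the domain of $J^{1/2}$.

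\medskip
A mild solution is a continuous $X$-valued solution of the variation-of-constants formula. This notion is unchanged if a linear term that is bounded on $Z$ is moved from $\cR$ into the generator.

\section{Finite-dimensional stabilization of the linearized system}\label{sec:linear}
From now on, $(\ou,\ov)^\top$, $\omega$ and $\gamma$ are as in Theorem~\ref{thm:main}. The first lemma is a classical special case of \cite{Aro57}. To keep the argument self-contained, we prove it by Carleman's method with the Rellich-Pohozaev multiplier.

\begin{lemma}[Unique continuation]\label{lem:UCP}
Let $\mathcal O\subset\R^n$ be open and connected, and let $U\in H^2_{\rm loc}(\mathcal O;\R^\ell)$ satisfy $|\Delta U|\le L|U|$ a.e.\ for some constant $L$. If $U$ vanishes on a nonempty open set, then $U=0$.
\end{lemma}

\begin{proof}
Let $r=|x|$, $\tau>0$ and $f\in C_c^\infty(\{0<r<R\})$. With $w=r^{-\tau}f$ and $Sw=x\cdot\nabla w+\frac{n-2}2w$, we have
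\[
r^{-\tau}\Delta f=\Delta w+\tau^2r^{-2}w+2\tau r^{-2}Sw.
\]
Integration by parts gives
\[
\int\Delta w\,Sw=0,\qquad\int r^{-2}w\,Sw=0,\qquad\int w\,Sw=-\int w^2.
\]
The first two identities yield $2\tau R^{-2}\norm{Sw}^2\le\ip{r^{-\tau}\Delta f}{Sw}$, and the third yields $\norm w\le\norm{Sw}$. Hence
\begin{equation}\label{eq:carleman}
2\tau R^{-2}\norm{r^{-\tau}f}\le\norm{r^{-\tau}\Delta f}.
\end{equation}
By density and summation over components, \eqref{eq:carleman} holds for vector-valued $f\in H^2$ with compact support in $\{0<r<R\}$.

Suppose that $U$ vanishes near a point, which we take as the origin, and that $\{r\le R\}\subset\mathcal O$. Choose $\chi\in C_c^\infty(\{r<R\})$ equal to $1$ for $r\le R/2$. Then $|\Delta(\chi U)|\le L|\chi U|+g$, where $g\in L^2$ vanishes for $r<R/2$. For large $\tau$, \eqref{eq:carleman} with $f=\chi U$ gives
\[
(2\tau R^{-2}-L)\norm U_{L^2(\{r<R/2\})}
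\le(2\tau R^{-2}-L)\norm{(2r/R)^{-\tau}\chi U}\le\norm g.
\]
Letting $\tau\to\infty$, we get $U=0$ for $r<R/2$. Since $R$ is restricted only by the distance to $\partial\mathcal O$, the nonempty open set of points near which $U$ vanishes is also closed in $\mathcal O$. It is therefore all of $\mathcal O$.
\end{proof}

Define the set of rapidly decaying profiles
\[
\cF:=\big\{F\in\cD:\ \cG F+\cB\psi=-\mu F\text{ for some }\psi\in L^2(\omega)\text{ and }\mu\ge2\gamma+1\big\}.
\]
It is invariant under multiplication by real scalars.

\begin{proposition}[Density]\label{prop:density}
If $\Phi\in Z$ is orthogonal to $\cF$, then $\Phi=0$.
\end{proposition}

\begin{proof}
We first find a ball $\omega_0\subset\omega$ on which $\ou\,\ov$ has no zero. The function $\ov$ cannot vanish on a nonempty open set, since \eqref{eq:stationary} would give $B=0$. Neither can $\ou$. Indeed, $\Delta\ou=(A-\ou\,\ov)\ou$, so Lemma~\ref{lem:UCP} would give $\ou\equiv0$; then $(B-\Delta)(\ov-1)=0$ with the Neumann condition, whence $\ov\equiv1$. Both functions are continuous, so $\omega_0$ exists.

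Let $\psi\in L^2(\omega)$. If $\lambda\le-2\gamma-1$ lies in the resolvent set of $\cG$, then $(\lambda-\cG)^{-1}\cB\psi\in\cF$. By (F1), the holomorphic function $\lambda\mapsto\int_\Om(\lambda-\cG)^{-1}\cB\psi\cdot\Phi\,dx$ thus vanishes on an interval, and hence on the whole resolvent set. Since $\psi$ is arbitrary, the first component of
\[
P_k:=(b+k^2-\cG^*)^{-1}\Phi,\qquad k\in\mathbb Z,
\]
vanishes on $\omega$. By \eqref{eq:resolvent}, $\norm{P_k}\le\norm\Phi/(1+k^2)$. So the series
\[
U(s,x)=\binom{p(s,x)}{q(s,x)}:=\sum_{k\in\mathbb Z}\cos(ks)\,P_k(x)
\]
converges in $L^2(Q)^2$, where $Q=(0,2\pi)\times\Om$, and $p=0$ on $(0,2\pi)\times\omega$. In the sense of distributions,
\begin{equation}\label{eq:cylinder}
(b-\cM^\top-\Delta_{s,x})U=\Big(\sum_{k\in\mathbb Z}\cos(ks)\Big)\Phi(x)=0\qquad\text{in }Q,
\end{equation}
because the sum in parentheses is the Dirac comb $2\pi\sum_{l\in\mathbb Z}\delta_{2\pi l}$. Interior elliptic regularity gives $U\in H^2_{\rm loc}(Q)^2$. The first row of \eqref{eq:cylinder} is
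\[
\Delta_{s,x}p=(b+A-2\ou\,\ov)p+2\ou\,\ov\,q,
\]
so $q$ also vanishes on $(0,2\pi)\times\omega_0$. Lemma~\ref{lem:UCP}, with $n=d+1$, gives $U=0$ in $Q$. Integrating in $s$, we obtain $P_0=0$, and therefore $\Phi=(b-\cG^*)P_0=0$.
\end{proof}

\begin{lemma}\label{lem:finite}
For every $\kappa>0$, there exist $F_1,\dots,F_m\in\cF$ such that
\begin{equation}\label{eq:finite}
\kappa\norm W_X^2\le\frac12\norm{JW}^2+\sum_{j=1}^m\ip{W}{F_j}_X^2,\qquad W\in\cD.
\end{equation}
\end{lemma}

\begin{proof}
Let $(F_j)_{j\ge1}$ be a sequence in $\cF$ that is dense in $\cF$ for the norm of $Z$. Suppose that, for every $m$, \eqref{eq:finite} fails at some $W_m\in\cD$ with $\norm{W_m}_X=1$. Then $(W_m)$ is bounded in $\cD$. A subsequence converges weakly in $\cD$ and strongly in $X$ to some $W$ with $\norm W_X=1$, and
\[
\ip{JW}{F_j}^2=\ip{W}{F_j}_X^2\le\kappa\qquad\text{for all }j.
\]
The functional $\ip{JW}{\cdot}$ is thus bounded on $\cF$. As $\cF$ is invariant under scaling, this functional vanishes on $\cF$. Proposition~\ref{prop:density} gives $JW=0$, which contradicts $\norm W_X=1$.
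\end{proof}

We now define the feedback. Take $F_1,\dots,F_m$ from Lemma~\ref{lem:finite} with $\kappa=b^2+2\gamma$. By the definition of $\cF$, there are $\psi_j\in L^2(\omega)$ and $\mu_j$ such that
\begin{equation}\label{eq:profiles}
\cG F_j+\cB\psi_j=-\mu_jF_j,\qquad\mu_j\ge2\gamma+1.
\end{equation}
These $\psi_j$ are the actuators. The Gram matrix $\Gamma=(\ip{F_i}{F_j}_X)_{i,j}$ is positive semidefinite, so
\begin{equation}\label{eq:K}
K_\gamma Y:=(I+\Gamma)^{-1}\big(\ip{Y}{JF_1},\dots,\ip{Y}{JF_m}\big)^\top
\end{equation}
defines a bounded operator from $Z$ to $\R^m$. For $Y\in X$, put
\[
a=K_\gamma Y,\qquad W=Y-\sum_{j=1}^ma_jF_j,\qquad E(Y)=\norm W_X^2+|a|^2.
\]
By \eqref{eq:green} and \eqref{eq:K},
\begin{equation}\label{eq:normal}
\ip{W}{F_j}_X=[(I+\Gamma)a]_j-[\Gamma a]_j=a_j.
\end{equation}
These are the normal equations of \eqref{eq:ridge}. They imply $\norm Y_X^2=\norm W_X^2+2|a|^2+a^\top\Gamma a$, and hence
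\begin{equation}\label{eq:equivalence}
E(Y)\le\norm Y_X^2\le C^2E(Y),\qquad C:=\big(2+\norm\Gamma_{\mathcal L(\R^m)}\big)^{1/2}.
\end{equation}

\begin{theorem}[Linear stabilization]\label{thm:linear}
Let $Y\in C^1((0,T);Z)\cap C((0,T);\cD)$ satisfy $Y'=\cG Y+\cB h+f$, where $f(t)\in Z$ and $h$ is given by \eqref{eq:feedback} and \eqref{eq:K}. Then
\begin{equation}\label{eq:lyapunov}
\frac12\frac d{dt}E(Y)\le-2\gamma E(Y)+\norm f^2,\qquad0<t<T.
\end{equation}
\end{theorem}

\begin{proof}
The vector $a$ is of class $C^1$, so $W$ has the same regularity as $Y$. By \eqref{eq:green},
\[
\norm{W(t)}_X^2-\norm{W(s)}_X^2=\ip{W(t)-W(s)}{JW(t)+JW(s)},
\]
and thus $\frac12\frac d{dt}\norm W_X^2=\ip{W'}{JW}$. Since $a_j=\ip{F_j}{JW}$ by \eqref{eq:normal}, we get
\[
\frac12\frac d{dt}E(Y)=\ip{W'}{JW}+\sum_ja_j'\ip{F_j}{JW}=\ip{Y'}{JW}.
\]
By \eqref{eq:profiles}, the equation for $Y$ reads
\[
Y'=\cG W+\sum_ja_j(\cG F_j+\cB\psi_j)+f=-JW+(I+\cM)W-\sum_j\mu_ja_jF_j+f.
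\]
Using Young's inequality, and then \eqref{eq:finite} with \eqref{eq:normal}, we conclude that
\begin{align*}
\frac12\frac d{dt}E(Y)&=-\norm{JW}^2+\ip{(I+\cM)W+f}{JW}-\sum_j\mu_ja_j^2\\
&\le-\frac12\norm{JW}^2-|a|^2+b^2\norm W_X^2-2\gamma|a|^2+\norm f^2\\
&\le-2\gamma\norm W_X^2-2\gamma|a|^2+\norm f^2.\qedhere
\end{align*}
\end{proof}

\section{Nonlinear stabilization}\label{sec:nonlinear}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\psi_j$ and $K_\gamma$ from \eqref{eq:profiles} and \eqref{eq:K}. Since $\ou,\ov$ are bounded and $H^1(\Om)\hookrightarrow L^6(\Om)$, H\"older's inequality shows that $\cN(Y)=\cN_2(Y,Y)+\cN_3(Y,Y,Y)$ with bounded multilinear maps $\cN_i:X^i\to Z$. Hence $\cN:X\to Z$ is Lipschitz on bounded sets and, by \eqref{eq:equivalence}, there is $C_1>0$ such that
\[
\norm{\cN(Y)}^2\le C_1\big(E(Y)^2+E(Y)^3\big),\qquad Y\in X.
\]
The terms $\cM Y$ and $\cB h$ are bounded linear functions of $Y\in Z$. Therefore (F2) provides a unique maximal mild solution $Y$ of \eqref{eq:evolution}, \eqref{eq:feedback} on an interval $[0,T_*)$. The function $E(t):=E(Y(t))$ is continuous on $[0,T_*)$, and Theorem~\ref{thm:linear} with $f=\cN(Y)$ gives
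\[
\tfrac12E'\le-2\gamma E+C_1(E+E^2)E\qquad\text{on }(0,T_*).
\]

Choose $\rho>0$ with $C_1(\rho^2+\rho^4)\le\gamma$, and let $\norm{Y_0}_X<\rho$. Then $E(0)<\rho^2$, and $E'\le-2\gamma E$ as long as $E\le\rho^2$. Consequently $E$ never reaches $\rho^2$, and $E(t)\le e^{-2\gamma t}E(0)$ on $[0,T_*)$. By \eqref{eq:equivalence},
\[
\norm{Y(t)}_X\le Ce^{-\gamma t}\norm{Y_0}_X,\qquad0\le t<T_*.
\]
In particular, $Y$ is bounded in $X$, so $T_*=\infty$ by (F2).
\end{proof}

\section{Consequences and special cases}\label{sec:remarks}

\begin{remark}[Control in the second equation]
It is noted in \cite{PB26} that the theorem also holds for $\cB h=(0,\mathbf 1_\omega h)^\top$. Our proof covers this case with one change. In Proposition~\ref{prop:density}, it is now $q$ that vanishes on $(0,2\pi)\times\omega$. The second row of \eqref{eq:cylinder} is $\Delta_{s,x}q=(b+B+\ou^2)q-\ou^2p$, and it gives $p=0$ on $(0,2\pi)\times\omega_0$.
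\end{remark}

\begin{remark}[The actuators]
The $\psi_j$ need not be linearly independent. Expanding them in an orthonormal basis of their span multiplies $K_\gamma$ by a constant matrix and leaves $h$ unchanged. The actuators may thus be taken orthonormal, as they are in \cite{PB26}. Theorem~\ref{thm:main} asserts no bound on their number, and the compactness argument of Lemma~\ref{lem:finite} gives none. The least number needed for the linearized system is determined by spectral methods in \cite[Theorem~6]{BT14}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The stabilization theorem of Patel and Biswas follows from a density statement, a compactness argument and one energy identity. Once the profiles $F_j$ have been chosen, the feedback \eqref{eq:K}, the Lyapunov function \eqref{eq:ridge} and the constant $C$ are explicit. It would be interesting to make Proposition~\ref{prop:density} quantitative, and so to estimate how the number and the size of the profiles depend on $\gamma$ and $\omega$.

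\end{document}
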